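\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}

\begin{document}
\title{The Exact Computation--Key--Communication Tradeoff of Secure Data Shuffling with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasi and G\"unl\"u hide the \textit{intermediate values (IVs)} of coded distributed computing from an eavesdropper by storing secret keys at the nodes. We determine how far this key overhead can be reduced. For any number of nodes, we give the exact region of computation, key, and communication loads in closed form. We assume uncoded file placement, one output function per node, an unrestricted number of independent uniform files, and independent uniform IVs. The converse allows arbitrarily correlated keys and nonlinear, randomized, interactive shuffling. The optimal schemes replicate files according to a truncated binomial law, and use the bits of a file that its IVs do not determine to encrypt the IVs of less replicated files. At the corner points of the non-secure tradeoff, the keys of Sasi and G\"unl\"u cannot be shortened. However, if a file is at least four times as long as all its IVs together, a scheme with no keys and a somewhat larger computation load uses both less total storage and less communication. We also find the exact computation load below which keys are indispensable.
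\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, MapReduce framework, secure data shuffling, key storage, converse bound.
\end{IEEEkeywords}

\section{Introduction}
A MapReduce job spread over $K$ nodes first maps the input files to \textit{intermediate values (IVs)}, then shuffles the IVs, and finally reduces them to the outputs. The shuffle is often the bottleneck. \textit{Coded distributed computing} \cite{LMA} shortens it by storing each file at several nodes, so that one transmission serves several receivers. Without security constraints, the optimal tradeoff between replication and communication under uncoded placement was found in \cite{LMA}. The converse was extended to general data exchange problems in \cite{KNL}.

A broadcast shuffle can be overheard. Sasi and G\"unl\"u \cite{SG} introduced \textit{secure data shuffling}, in which the transmissions must be independent of the IVs. They attain the non-secure loads by adding a fresh key to every multicast message, as was done for coded caching in \cite{STC}. They point out that storing the keys is an overhead \cite[Remark 1]{SG}, but give no lower bound. For related secure caching models, converses are known that are tight within constant factors \cite{STC,ZY}, or exactly tight for three users \cite{FLK}. In those models the files themselves are secret. In \cite{SG} only the IVs are secret, and a file may be much longer than its IVs. The idea that the remaining entropy of the data can conceal a function of the data is due to Tyagi, Narayan, and Gupta \cite{TNG}; see also \cite{Tyagi}. These works ask whether secure computation is feasible for a given source. Here the placement of the files, and hence the source, is part of the design, and communication is charged.

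In this paper, we characterize the full tradeoff among computation, key storage, and communication for secure data shuffling, under uncoded placement and with independent uniform files and IVs. The difficulty is a mismatch of one node. A message that combines IVs of files stored at $j$ nodes involves $j+1$ nodes, so the spare bits of those files are known to too few nodes to encrypt it. We resolve this by a cascade in which files stored at $j+1$ nodes protect files stored at $j$ nodes, and we prove that mixtures of such cascades are optimal. To our knowledge, this tradeoff was not previously known, even without keys. We do not treat coded placement, or the second problem of \cite{SG}, which concerns secrecy against the nodes themselves.

\section{Background and Preliminaries}\label{model}
\subsection{MapReduce Framework}
Write $[K]=\{1,\ldots,K\}$, where $K\ge2$. The files $W_1,\ldots,W_N$ are independent and uniform on $\F_2^w$. The map function $g_q:\F_2^w\to\F_2^t$ produces the IV $v_{q,n}=g_q(W_n)$, for $q\in[K]$. We denote the collection of all IVs by $\V$.

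As in the converse of \cite{LMA}, we assume that the IVs are independent and uniform. For the linear maps of \cite{SG}, this means that $(g_1,\ldots,g_K)$ has rank $Kt$, but we do not need linearity. The assumption forces $w\ge Kt$. The case $w=Kt$ is settled in Remark~\ref{whole}, and elsewhere we assume
\begin{equation}
\rho:=\frac{w-Kt}{t}>0.
\end{equation}
Each fiber of $(g_1,\ldots,g_K)$ has $2^{\rho t}$ elements. We label them by $\F_2^{\rho t}$ and call the label $z(W_n)$ the \textit{residue} of $W_n$. A file is then equivalent to its $K$ IVs and its residue, and these $K+1$ variables are independent and uniform. For linear maps, $z$ can be chosen linear.

A scheme has three phases.
\begin{enumerate}
\item \textbf{Map Phase:} File $W_n$ is stored uncoded, and mapped, at a fixed nonempty set $S_n\subseteq[K]$ of nodes. Node $k$ also stores a key $T_k$. The tuple $T=(T_1,\ldots,T_K)$ is independent of the files and may have any joint distribution. In addition, each node may generate independent private randomness, which is not charged. All alphabets are finite.
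\item \textbf{Shuffle Phase:} The nodes broadcast a sequence $\X=(X_1,\ldots,X_M)$ of bit strings, whose senders and lengths are fixed in advance. Each $X_i$ is an arbitrary function of its sender's files, key, and private randomness, and of $X_{<i}=(X_1,\ldots,X_{i-1})$.
\item \textbf{Reduce Phase:} From $\X$ and its own data, node $k$ recovers $v_{k,1},\ldots,v_{k,N}$ and evaluates its output function on them.
\end{enumerate}

\begin{defn}
(Loads): The computation load $r$, the key load $\kappa$, and the communication load $L$ are
\[
r=\frac{\sum_n|S_n|}{N},\qquad \kappa=\frac{\sum_kH(T_k)}{KNt},\qquad L=\frac{|\X|}{KNt},
\]
where $|\X|$ is the total number of bits broadcast.
\end{defn}

\begin{defn}
(Secure Data Shuffling \cite{SG}): A scheme is secure if $I(\V;\X)=0$.
\end{defn}

\subsection{Known Loads}
Let
\begin{equation}
L_0(j)=\frac{K-j}{Kj}.
\end{equation}
Without security, the optimal communication load is the lower convex envelope of the points $(a,L_0(a))$, $a\in[K]$ \cite{LMA}. The scheme of \cite[Theorem 1]{SG} is built from a placement delivery array. Take the array whose rows are the $a$-subsets of $[K]$. Every transmitted bit is then masked by a key bit stored at $a+1$ nodes, which gives
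\begin{equation}\label{SGpoint}
(r,\kappa,L)=\big(a,\ (a+1)L_0(a),\ L_0(a)\big).
\end{equation}
We follow the normalization of $r$ in \cite{LMA}. The value quoted in \cite[Theorem 1]{SG} is the per-node fraction $r/K$.

\section{Main Results}
We give the schemes in Theorem~\ref{ach} and the matching converse in Theorem~\ref{conv}. They are proved in Sections~\ref{pfach} and~\ref{pfconv}, and the corollaries are proved in Section~\ref{pfcor}. All statements refer to the model of Section~\ref{model}.

\begin{defn}
(Load Region): For given $K$, $w$, $t$, and map functions, $\mathcal R$ is the closure of the set of triples $(r,\kappa,L)$ that are componentwise at least the loads of a secure scheme with some number $N$ of files.
\end{defn}

Define the weights
\begin{equation}
\omega_j=\binom{K-1}{j-1}\rho^{1-j},\qquad j\in[K],
\end{equation}
and put $\omega_{K+1}=0$. They satisfy
\begin{equation}\label{rec}
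\omega_j\,\frac{K-j}{j}=\rho\,\omega_{j+1},\qquad j\in[K].
\end{equation}
For $1\le a\le b\le K$, let $J_{a,b}$ be a random variable on $\{a,\ldots,b\}$ with probabilities proportional to $\omega_j$. Thus $J_{a,b}$ is $1+\mathrm{Bin}\big(K-1,\frac1{1+\rho}\big)$ conditioned to lie between $a$ and $b$. Set
\begin{equation}\label{points}
\begin{gathered}
r_{a,b}=\E[J_{a,b}],\qquad L_{a,b}=\E[L_0(J_{a,b})],\\
\kappa_{a,b}=(b+1)L_0(b)\Pr[J_{a,b}=b].
\end{gathered}
\end{equation}

\begin{thm}\label{ach}
For all $1\le a\le b\le K$, there is a secure non-interactive scheme, with a suitable number of files, whose loads are $(r_{a,b},\kappa_{a,b},L_{a,b})$.
\end{thm}

\begin{thm}\label{conv}
Under uncoded placement, with independent uniform files and IVs, no secure scheme improves on mixtures of the schemes of Theorem~\ref{ach}. That is,
\[
\mathcal R=\operatorname{conv}\big\{(r_{a,b},\kappa_{a,b},L_{a,b}):1\le a\le b\le K\big\}+\mathbb R_{\ge0}^3 .
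\]
\end{thm}

The points with $a=b$ are those in \eqref{SGpoint}. The points with $b=K$ use no keys, and we abbreviate $r_a=r_{a,K}$ and $L_a=L_{a,K}$ for $a\in[K]$.

\begin{cor}\label{keyless}
Secure data shuffling without keys is possible with computation load at most $r$ if and only if
\begin{equation}\label{threshold}
r\ \ge\ r_1=\frac{w}{w-(K-1)t}.
\end{equation}
For $r_1\le r\le K$, the optimal communication load is the lower convex envelope of the points $(r_a,L_a)$, $a\in[K]$. Here $(r_K,L_K)=(K,0)$ and
\begin{equation}\label{gain}
L_a=\frac{1-r_a/K}{r_{a+1}-1},\qquad a\in[K-1].
\end{equation}
\end{cor}

\begin{cor}\label{compare}
Let $a\in[K-1]$.
\begin{enumerate}
\item Every secure scheme with $r\le a$ and $L\le L_0(a)$ has $\kappa\ge(a+1)L_0(a)$.
\item The keyless scheme with loads $(r_a,0,L_a)$ has $L_a<L_0(a)$. If $a\rho>K-a$, then
\begin{equation}\label{excess}
a<r_a\le a+\frac{K-a}{a\rho-K+a}.
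\end{equation}
If $w\ge(1+3/a)Kt$, this scheme also stores fewer bits per input file than \eqref{SGpoint}, counting files and keys.
\item Every secure scheme that stores each file at exactly $a$ nodes satisfies
\[
(a-1)L+\frac{\kappa}{a+1}\ \ge\ 1-\frac aK .
\]
\end{enumerate}
\end{cor}

\begin{remark}
Part 1 shows that the keys of \cite{SG} are as short as possible at the operating point \eqref{SGpoint}, however long the files are. Part 2 shows that they can all be discarded after increasing $r$ by $O(t/w)$, for fixed $K$. Part 3 shows that unequal replication is essential for this: with equal replication and no keys, the coding gain is at most $a-1$ instead of $a$.
\end{remark}

\begin{example}
Let $K=3$, $t=1$, and $w=4$, so that $\rho=1$ and $(\omega_1,\omega_2,\omega_3)=(1,2,1)$. The points \eqref{points} are
\[
\begin{array}{c|cccccc}
a,b&1,1&2,2&3,3&1,2&1,3&2,3\\ \hline
r&1&2&3&5/3&2&7/3\\
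\kappa&4/3&1/2&0&1/3&0&0\\
L&2/3&1/6&0&1/3&1/4&1/9
\end{array}
\]
The scheme for $(a,b)=(2,3)$ has nine files $W_{h,S}$, where $|S|\in\{2,3\}$ and $h\in S$. File $W_{h,S}$ is stored at the nodes in $S$. Node $1$ broadcasts the single bit
\[
g_2(W_{1,\{1,3\}})\oplus g_3(W_{1,\{1,2\}})\oplus z(W_{1,\{1,2,3\}}),
\]
and nodes $2$ and $3$ act symmetrically. Node $2$ cancels the last two terms, and node $3$ cancels the first and the last. The three residues used are independent of all IVs, so the scheme is secure.

The load $L=1/9$ equals the non-secure optimum at $r=7/3$. Reaching it by mixing the points \eqref{SGpoint} would take $\kappa=1/3$. At $r=2$, the optimal keyless load is $1/4$, whereas storing each file twice forces $L\ge1/3$. For $r<2$, keys are unavoidable.\qed
\end{example}

\section{Proof of Theorem~\ref{ach}}\label{pfach}
The multicast messages are those of \cite{LMA}, formed at several replication levels as in decentralized coded caching \cite{MN}. We choose the sizes of the levels so that each level supplies exactly the pads needed by the level below it. For $a\le j\le b$, let
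\[
N_j=t^{\,j-a}(w-Kt)^{b-j}.
\]
These are positive integers, and
\begin{equation}\label{match}
N_jt=N_{j+1}\rho t,\qquad a\le j<b.
\end{equation}

\subsection{Map Phase of Theorem~\ref{ach}}
For each $S\subseteq[K]$ with $a\le|S|\le b$ and each $h\in S$, the nodes in $S$ store a separate batch $B_{h,S}$ of $N_{|S|}$ files. The number of files stored at exactly $j$ nodes is $K\binom{K-1}{j-1}N_j$, which is proportional to $\omega_j$. Hence the computation load is $r_{a,b}$. We write $v_q(B)$ and $z(B)$ for the concatenated $q$th IVs and the concatenated residues of a batch $B$.

For each $U\subseteq[K]$ with $a+1\le|U|\le b+1$ and each $h\in U$, define a pad $P_{h,U}$ of $N_{|U|-1}t$ bits as follows.
\begin{itemize}
\item If $|U|\le b$, put $P_{h,U}=z(B_{h,U})$. This has the required length by \eqref{match}.
\item If $|U|=b+1$, let $P_{h,U}$ be a fresh uniform key stored at the nodes in $U$.
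\end{itemize}
In both cases, every node in $U$ knows the pad. The second case does not occur when $b=K$.

\subsection{Shuffle Phase of Theorem~\ref{ach}}
For each such pair $(h,U)$, node $h$ broadcasts
\begin{equation}\label{msg}
X_{h,U}=P_{h,U}\oplus\bigoplus_{k\in U\setminus\{h\}}v_k\big(B_{h,U\setminus\{k\}}\big).
\end{equation}
Node $h$ stores all batches in this sum. The messages with $|U|=j+1$ contain $K\binom{K-1}{j}N_jt$ bits in total. This is $KtL_0(j)$ bits for each file stored at $j$ nodes, so the communication load is $L_{a,b}$. Only the messages with $j=b$ use keys, and each key bit is stored $b+1$ times. Hence the key load is $\kappa_{a,b}$.

\subsection{Reduce Phase and Secrecy of Theorem~\ref{ach}}
Node $k$ needs $v_k(B_{h,S})$ whenever $k\notin S$. Take $U=S\cup\{k\}$ in \eqref{msg}. Node $k$ knows the pad and stores $B_{h,U\setminus\{k'\}}$ for every $k'\in U\setminus\{h,k\}$, so it recovers the desired term.

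The pads are uniform, mutually independent, and jointly independent of $\V$, and each is used once. Therefore $\X$ is uniform conditioned on any value of $\V$, and $I(\V;\X)=0$.\qed

\section{Proof of Theorem~\ref{conv}}\label{pfconv}
Running independent copies of the schemes of Theorem~\ref{ach} on disjoint sets of files achieves every rational convex combination of the points \eqref{points}. This proves one inclusion.

For the other, fix a secure scheme with loads $(r,\kappa,L)$. Let $n_j$ be the fraction of files stored at exactly $j$ nodes, so that $\sum_jn_j=1$ and $\sum_jjn_j=r$. We first derive linear constraints on the scheme. We then construct multipliers that combine these constraints into the supporting planes of the claimed region.

\subsection{Decomposition of the Shuffle Phase}
In the next lemma, $y_j$ plays the role of the amount of communication with coding gain $j$. It is defined by mutual informations, so no structure is assumed for the messages or the keys.

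\begin{lem}\label{dec}
There are $y_1,\ldots,y_{K-1}\ge0$ with
\begin{equation}\label{La}
\sum_{j=1}^{K-1}y_j\le KL
\end{equation}
such that, for every $s\in[K-1]$,
\begin{align}
\sum_{j=1}^{s}jy_j&\ge\sum_{j=1}^{s}(K-j)n_j,\label{Lb}\\
\sum_{j=s}^{K-1}(j+1)y_j&\le K\kappa+\rho\sum_{j=s+1}^{K}jn_j.\label{Lc}
\end{align}
\end{lem}

\begin{proof}
Call each IV, each residue, and each node's private randomness an \textit{atom}. The atoms and the tuple $T$ are mutually independent. The \textit{audience} of an atom is the set of nodes that hold it or need it. Thus the audience is $S_n\cup\{q\}$ for $v_{q,n}$, it is $S_n$ for $z(W_n)$, and it is $\{k\}$ for the private randomness of node $k$. The \textit{level} of an atom is the size of its audience.

Let $A_m$ be the collection of atoms of level $m$, and let $A^k_m$ be those among them whose audience contains $k$. The subscripts $\le m$ and $>m$ denote unions over levels. For $m\in[K]$, define
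\begin{equation}\label{udef}
u_m=\frac1m\sum_{k=1}^KI\big(\X;A^k_m\mid A^k_{>m},T_k\big),
\end{equation}
and put $y_j=u_{j+1}/(Nt)$.

\textit{Communication.} We use the counting argument of Shearer's lemma \cite{CGFS}. If $\alpha$ is independent of $(C,C')$, then
\begin{equation}\label{mono}
I(\X;\alpha\mid C)\le I(\X;\alpha\mid C,C'),
\end{equation}
because the two sides equal $I(\X,C;\alpha)$ and $I(\X,C,C';\alpha)$. List the atoms of level $m$ as $\alpha_1,\alpha_2,\ldots$. The chain rule and \eqref{mono} give
\begin{multline*}
I(\X;A^k_m\mid A^k_{>m},T_k)\\
\le\sum_{i:\,\alpha_i\in A^k_m}I(\X;\alpha_i\mid\alpha_1,\ldots,\alpha_{i-1},A_{>m},T).
\end{multline*}
Each $\alpha_i$ occurs for exactly $m$ values of $k$. Hence $u_m\le I(\X;A_m\mid A_{>m},T)$. Summing over the levels up to $e\in[K]$ yields
\begin{equation}\label{partial}
\sum_{m\le e}u_m\le H(\X\mid A_{>e},T).
\end{equation}
The right side is at most $KNtL$, so $e=K$ gives \eqref{La}.

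\textit{Decoding.} Fix $e=s+1$ and write $Y^k=(A^k_{>e},T_k)$. Split $A^k_{\le e}$ into the atoms $O^k$ that node $k$ holds initially and the IVs $D^k$ that it must decode. All initial data of node $k$ is determined by $(O^k,Y^k)$. So $D^k$ is a function of $(\X,O^k,Y^k)$, while it is independent of $(O^k,Y^k)$. Consequently,
\begin{equation}\label{split}
I(\X;A^k_{\le e}\mid Y^k)=I(\X;O^k\mid Y^k)+H(D^k).
\end{equation}
We handle interaction by the usual chain rule over senders; see, e.g., \cite{CN}. A broadcast $X_i$ of node $k$ is a function of $(X_{<i},O^k,Y^k)$. Therefore
\begin{align*}
I(\X;O^k\mid Y^k)&\ge\sum_{i\text{ sent by }k}H(X_i\mid X_{<i},Y^k)\\
&\ge\sum_{i\text{ sent by }k}H(X_i\mid X_{<i},A_{>e},T).
\end{align*}
Summed over $k$, the last expression equals $H(\X\mid A_{>e},T)$.

A file stored at $j$ nodes has $K-j$ IVs that must be decoded, and they have level $j+1$. Thus $\sum_kH(D^k)=Nt\sum_{j\le s}(K-j)n_j$. By \eqref{udef} and the chain rule, the left sides of \eqref{split} sum to $\sum_{m\le e}mu_m$. We obtain
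\[
\sum_{m\le e}mu_m\ge H(\X\mid A_{>e},T)+Nt\sum_{j\le s}(K-j)n_j .
\]
Subtracting \eqref{partial} proves \eqref{Lb}.

\textit{Secrecy.} Since $s\ge1$, the collection $A^k_{>s}$ contains only IVs and residues. Let $R^k$ denote its residues. Using $I(\X;\V)=0$, we have
\begin{align*}
I(\X;A^k_{>s}\mid T_k)&\le I(\X;\V,R^k,T_k)\\
&=I(\X;R^k,T_k\mid\V)\\
&\le H(R^k)+H(T_k).
\end{align*}
Summed over $k$, the left side is $\sum_{m>s}mu_m$, and the right side is $Nt\rho\sum_{j>s}jn_j+KNt\kappa$. This is \eqref{Lc}.
\end{proof}

\subsection{Construction of the Multipliers}
Fix $\lambda,\beta>0$, and let
\begin{equation}\label{nu}
\nu=\min_{a\le b}\big(\lambda r_{a,b}+\beta K\kappa_{a,b}+KL_{a,b}\big).
\end{equation}

\begin{lem}\label{price}
There are $0=\gamma_1\le\gamma_2\le\cdots\le\gamma_K\le\beta$ such that the numbers
\[
p_j=\frac{1+(j+1)\gamma_{j+1}}{j}\quad(j\in[K-1]),\qquad p_K=0,
\]
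are nonincreasing in $j$ and satisfy
\begin{equation}\label{dual}
\lambda j+(K-j)p_j-\rho j\gamma_j\ge\nu,\qquad j\in[K].
\end{equation}
\end{lem}

\begin{proof}
Put
\[
f_j=\lambda j+\frac{K-j}{j}-\nu,\qquad c_j=\frac{(j+1)(K-j)}{j}.
\]
Both sequences are convex in $j$, as $c_j=K-1-j+K/j$. Also $c_j\ge0$ and $c_K=0$, and \eqref{rec} gives
\begin{equation}\label{rec2}
\omega_jc_j=\rho(j+1)\omega_{j+1}.
\end{equation}
With the convention $\gamma_{K+1}=\beta$, inequality \eqref{dual} reads
\begin{equation}\label{dual2}
f_j+c_j\gamma_{j+1}\ge\rho j\gamma_j .
\end{equation}
For $1\le i\le s\le K$, define
\[
\Phi(i,s)=\sum_{j=i}^s\omega_jf_j+\beta\omega_sc_s .
\]
This equals $\omega_i+\cdots+\omega_s$ times the amount by which the objective in \eqref{nu} at $(i,s)$ exceeds $\nu$. Hence $\Phi\ge0$, and we can fix $a\le b$ with $\Phi(a,b)=0$. Set
\begin{equation}\label{gamma}
\gamma_j=\begin{cases}
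0,&j<a,\\
\Phi(j,b)/(\rho j\omega_j),&a\le j\le b,\\
\beta,&b<j\le K+1.
\end{cases}
\end{equation}

\textit{Step 1: The indices $a\le j\le b$.} We have $\gamma_a=0$, hence $\gamma_1=0$, and all $\gamma_j\ge0$. For $a\le j<b$, by \eqref{rec2},
\[
\Phi(j,b)=\omega_jf_j+\Phi(j+1,b)=\omega_j(f_j+c_j\gamma_{j+1}).
\]
The first and last expressions also agree for $j=b$. So \eqref{dual2} holds with equality for $a\le j\le b$. For $a<j\le b$, we further have
\begin{align*}
0\le\Phi(a,j-1)&=\Phi(a,b)-\Phi(j,b)+\beta\omega_{j-1}c_{j-1}\\
&=\rho j\omega_j(\beta-\gamma_j).
\end{align*}
Thus every $\gamma_j$ lies in $[0,\beta]$.

\textit{Step 2: The remaining indices.} For $\gamma\ge0$, the sequence
\[
G_j(\gamma)=f_j+\gamma(c_j-\rho j)
\]
is convex in $j$. The equality in Step 1 can be written as
\begin{equation}\label{G}
G_j(\gamma)=\rho j(\gamma_j-\gamma)-c_j(\gamma_{j+1}-\gamma),\quad a\le j\le b.
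\end{equation}

Suppose $a>1$. For $j<a$, inequality \eqref{dual2} says $f_j\ge0$. We have $f_a=-c_a\gamma_{a+1}\le0$ and $\omega_{a-1}f_{a-1}=\Phi(a-1,b)\ge0$. Convexity gives $f_j\ge0$ for all $j<a$.

Suppose $b<K$. For $j>b$, inequality \eqref{dual2} says $G_j(\beta)\ge0$. By \eqref{G}, $G_b(\beta)=\rho b(\gamma_b-\beta)\le0$. By \eqref{rec2},
\[
\omega_{b+1}G_{b+1}(\beta)=\Phi(a,b+1)-\Phi(a,b)\ge0 .
\]
Convexity gives $G_j(\beta)\ge0$ for all $j>b$. This proves \eqref{dual}.

\textit{Step 3: The sequence $\gamma_j$ is nondecreasing.} Suppose that $\gamma_i>\gamma_{i+1}$. Choose $\gamma$ strictly between these values and different from every $\gamma_j$. Since $\gamma_1=0<\gamma<\beta=\gamma_{K+1}$, there are indices $i'<i<i''\le K$ such that $\gamma_j<\gamma<\gamma_{j+1}$ for $j\in\{i',i''\}$. All three indices lie between $a$ and $b$, because $\gamma_j=\gamma_{j+1}$ elsewhere. Now \eqref{G} gives
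\[
G_{i'}(\gamma)<0,\qquad G_i(\gamma)>0,\qquad G_{i''}(\gamma)<0,
\]
which contradicts convexity.

\textit{Step 4: The sequence $p_j$ is nonincreasing.} For any real $p$, the sequence
\[
\Lambda_j(p)=\lambda j-\nu+\rho+p\big(K-j-\rho(j-1)\big)
\]
is affine in $j$. For $2\le j\le K$ we have $j\gamma_j=(j-1)p_{j-1}-1$, so \eqref{dual} is equivalent to
\begin{equation}\label{Lam}
\Lambda_j(p)\ge\rho(j-1)(p_{j-1}-p)-(K-j)(p_j-p),
\end{equation}
with equality if $a\le j\le b$. For $j=1$, it is equivalent to
\begin{equation}\label{Lam1}
\Lambda_1(p)\ge\rho-(K-1)(p_1-p).
\end{equation}

Suppose that $p_{i-1}<p_i$. Then $2\le i\le K-1$. If $\gamma_i=\gamma_{i+1}=\gamma$, we would have
\[
p_{i-1}=\gamma+\frac{1+\gamma}{i-1}>\gamma+\frac{1+\gamma}{i}=p_i .
\]
So $\gamma_i\ne\gamma_{i+1}$, and hence $a\le i\le b$. Choose $p$ strictly between $p_{i-1}$ and $p_i$ and different from every $p_j$. Equality in \eqref{Lam} gives $\Lambda_i(p)<0$.

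Let $i'$ be the smallest index with $p_{i'}<p$, so that $i'<i$. By \eqref{Lam}, or by \eqref{Lam1} if $i'=1$, we have $\Lambda_{i'}(p)>0$. Let $i''$ be the smallest index above $i$ with $p_{i''}<p$, which exists because $p_K=0<p$. Then \eqref{Lam} gives $\Lambda_{i''}(p)>0$. An affine sequence cannot be negative between two positive values, so we have a contradiction.
\end{proof}

\subsection{Completion of the Converse}
Multiply \eqref{Lb} by $p_s-p_{s+1}\ge0$ and sum over $s\in[K-1]$. Do the same for \eqref{Lc} with the multipliers $\gamma_{s+1}-\gamma_s\ge0$, whose sum is at most $\beta$. This gives
\begin{align*}
\sum_{j=1}^{K-1}jp_jy_j&\ge\sum_{j=1}^K(K-j)p_jn_j,\\
\sum_{j=1}^{K-1}(j+1)\gamma_{j+1}y_j&\le\beta K\kappa+\rho\sum_{j=1}^Kj\gamma_jn_j .
\end{align*}
Subtract the second inequality from the first and use $jp_j-(j+1)\gamma_{j+1}=1$. By \eqref{La} and \eqref{dual},
\begin{align*}
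KL+\beta K\kappa&\ge\sum_{j=1}^Kn_j\big((K-j)p_j-\rho j\gamma_j\big)\\
&\ge\sum_{j=1}^Kn_j(\nu-\lambda j)=\nu-\lambda r.
\end{align*}

This holds for all $\lambda,\beta>0$. By scaling and continuity, every linear function with nonnegative coefficients is at least as large at $(r,\kappa,L)$ as its minimum over the points \eqref{points}. The set on the right side of Theorem~\ref{conv} is closed and convex, and any linear function bounded below on it has nonnegative coefficients. By the separating hyperplane theorem, it contains $(r,\kappa,L)$.\qed

\begin{remark}
The region is unchanged if vanishing error and leakage rates are allowed. Suppose that $I(\V;\X)\le\delta KNt$, and that the conditional entropies of the required IVs at the $K$ nodes after the shuffle sum to at most $\delta KNt$. Then \eqref{Lb} and \eqref{Lc} hold up to additive terms $K\delta$ and $K^2\delta$. The multipliers do not depend on the scheme, so the same bounds follow as $\delta\to0$.
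\end{remark}

\begin{remark}\label{whole}
The savings rely on the fact that the definition in \cite{SG} protects the IVs and not the files. If $w=Kt$, or if $\X$ must be independent of all the files, the proof of Lemma~\ref{dec} gives \eqref{Lc} without its last term. Summing \eqref{Lb} by parts with the decreasing weights $1/j$ and $(j+1)/j$ then yields
\[
L\ge\sum_jn_jL_0(j),\qquad \kappa\ge\sum_jn_j(j+1)L_0(j).
\]
In these two cases, mixtures of the points \eqref{SGpoint} are optimal.
\end{remark}

\section{Proofs of the Corollaries}\label{pfcor}
\subsection{Proof of Corollary~\ref{keyless}}
We have $\kappa_{a,b}>0$ unless $b=K$. So by Theorem~\ref{conv}, the loads of a keyless scheme dominate a convex combination of the points $(r_a,0,L_a)$. Conversely, these points and their rational mixtures are achieved without keys. The conditional means $r_a$ increase with $a$, and
\[
r_1=1+\frac{K-1}{1+\rho}=\frac{w}{w-(K-1)t}.
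\]
This proves \eqref{threshold}. The envelope is convex, nonnegative, and zero at $r=K$. Hence it is nonincreasing and gives the optimal load.

Let $\Omega=\sum_{j\ge a}\omega_j$. By \eqref{rec},
\[
KL_a=\frac\rho\Omega\sum_{j>a}\omega_j,\qquad K-r_a=\frac\rho\Omega\sum_{j>a}(j-1)\omega_j .
\]
For $a<K$, the ratio of the second quantity to the first is $r_{a+1}-1$. This is \eqref{gain}.\qed

\subsection{Proof of Corollary~\ref{compare}}
For Part 1, Theorem~\ref{conv} gives a convex combination of the points \eqref{points} that the loads dominate. Let $J$ be the corresponding mixture of the underlying random variables. Then $\E[J]\le a$ and $\E[L_0(J)]\le L_0(a)$. Since $L_0$ is strictly convex and strictly decreasing, Jensen's inequality forces $J=a$ with probability one. So the combination is the single point with indices $(a,a)$, and $\kappa\ge(a+1)L_0(a)$.

For Part 2, the variable $J_{a,K}$ is at least $a$ and exceeds $a$ with positive probability. Thus $r_a>a$ and $L_a<L_0(a)$. Put $\theta=(K-a)/(a\rho)$. By \eqref{rec}, $\omega_{j+1}\le\theta\omega_j$ for $j\ge a$. Hence
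\[
r_a-a=\frac1\Omega\sum_{j\ge a}(j+1-a)\omega_{j+1}\le\theta(r_a-a+1),
\]
which gives \eqref{excess} when $\theta<1$.

In units of $Nw$ bits, the keyless scheme stores $r_a$, whereas \eqref{SGpoint} stores
\[
a+\frac{(a+1)(K-a)}{a(K+\rho)} .
\]
When $\theta<1$, this exceeds the upper bound in \eqref{excess} exactly when $a^2\rho>(2a+1)K-a(a+1)$. Both conditions hold if $\rho\ge3K/a$, that is, if $w\ge(1+3/a)Kt$.

For Part 3, apply Lemma~\ref{dec} with $n_a=1$ and $s=a$. Inequality \eqref{Lc} gives $(a+1)y_a\le K\kappa$. Inequalities \eqref{Lb} and \eqref{La} then give
\[
K-a\le\sum_{j\le a}jy_j\le(a-1)KL+\frac{K\kappa}{a+1}.
\]
Dividing by $K$ completes the proof.\qed

\end{document}
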